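\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rad}{rad}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Order of the $(p,q,r)$-norm of Strassen's tensor]{Order of the $(p,q,r)$-norm of Strassen's tensor\\ for exponents straddling two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang, Friedland, and Lim identified Grothendieck's inequality as the case $(p,q,r)=(1,2,\infty)$ of a Grothendieck--H\"older inequality for the norms
\[
\|\mu_{l,m,n}\|_{p,q,r}=\max_{X,Y,M\ne0}\frac{|\tr(XMY)|}{\|X\|_{p,q}\|Y\|_{q,r}\|M\|_{r,p}}
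\]
of the matrix multiplication tensor. Their upper and lower bounds differ by powers of the dimensions. We determine this norm for all $l,m,n$, up to factors depending only on $p,q,r$, whenever $\min(p,q,r)\le2\le\max(p,q,r)$. We do the same for the other exponents, except in one situation that we leave open: the exponents are distinct, all lie in $(1,2)$ or all in $(2,\infty)$, and the one nearest to $2$ carries the strictly smallest dimension. For $l=m=n$ we find the order for every $(p,q,r)$, with absolute constants. This gives a quantitative form of the uniqueness of Grothendieck's inequality.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Grothendieck's inequality \cite{Gro} says that the maximum of $|\sum M_{ij}\langle x_i,y_j\rangle|$ over unit vectors of a Hilbert space is at most a constant $K_G$ times its maximum over unit scalars. Much effort has gone into the value of $K_G$; see \cite{HJM,Saha} for recent work. Our subject is what becomes of the inequality when its three underlying spaces $\ell_1$, $\ell_2$, $\ell_\infty$ are replaced by $\ell_p$, $\ell_q$, $\ell_r$.

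The question was formulated by Zhang, Friedland, and Lim \cite{ZFL}. Strassen's matrix multiplication tensor $\mu_{l,m,n}$ is the trilinear form $(X,M,Y)\mapsto\tr(XMY)$, over $\R$ or $\mathbb{C}$. Its norm $\|\mu_{l,m,n}\|_{p,q,r}$ is the largest value of $|\tr(XMY)|$ over all cycles of contractions
\begin{equation}\label{eq:cycle}
\ell_p^m\xrightarrow{\;X\;}\ell_q^l\xrightarrow{\;Y\;}\ell_r^n\xrightarrow{\;M\;}\ell_p^m .
\end{equation}
We say that $p,q,r$ \emph{carry} the dimensions $m,l,n$ respectively. Throughout, $p^*$ is the conjugate exponent of $p$, and
\[
d=\min(l,m,n),\qquad \alpha=|1/p-1/2|,\qquad\beta=|1/q-1/2|,\qquad\gamma=|1/r-1/2|.
\]
It is shown in \cite{ZFL} that $K_G=\sup_{l,m,n}\|\mu_{l,m,n}\|_{1,2,\infty}$, that this supremum is finite only for $(1,2,\infty)$ and its cyclic permutations, and that
\begin{equation}\label{eq:ZFL}
l^{-\beta}m^{-\alpha}n^{-\gamma}\le\|\mu_{l,m,n}\|_{p,q,r}\le K_G\,l^{\beta}m^{1/p^*}n^{1/r}.
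\end{equation}
They call \eqref{eq:ZFL} the Grothendieck--H\"older inequality.

The true order has since been found in two special situations. On the line $p=1$, $r=\infty$, Santos and Serrano-Rodr\'iguez \cite{SS} proved that it is $d^\beta$; the exponent $\beta$ goes back to Defant and Junge \cite{DJ}. When two exponents coincide, the cycle \eqref{eq:cycle} collapses to two spaces, and the norm becomes the largest ratio of the projective to the injective norm on a tensor product. The order of that ratio was found by Bonet, Defant, Peris, and Ramanujan \cite{BDPR} for equal dimensions and by N\'u\~nez-Alarc\'on, Pellegrino, and Santos \cite{NPS} for arbitrary dimensions. A limiting case is due to Gluskin, Pietsch, and Puhl \cite{GPP}.

We let all three exponents and all three dimensions vary. The norm is unchanged when we rotate or transpose the cycle (Lemma~\ref{lem:simple}). So we may assume either that $p\le2\le q,r$, which accounts for every triple with $\min(p,q,r)\le2\le\max(p,q,r)$, or that $2<p,q\le r$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on the exponents. All three theorems hold over $\R$ and over $\mathbb{C}$.

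\begin{theorem}[Exponents straddling two]\label{thm:main}
Let $1\le p\le2\le q,r\le\infty$ and $l,m,n\in\mathbb{N}$. Put
\[
V=\max\bigl\{1,\ \sqrt d\,m^{-1/p^*},\ \sqrt d\,l^{-1/q}\bigr\},\qquad R=\max\bigl\{1,\ \sqrt d\,n^{-1/r}\bigr\}.
\]
Then $\|\mu_{l,m,n}\|_{p,q,r}\asymp d/\Gamma$, where
\[
\Gamma=\begin{cases}
\max\bigl\{V,\ V^{1-\gamma/\beta}R\bigr\}&\text{if }q\ge r,\\[2pt]
\max\bigl\{V,\ R,\ (VR)^\vartheta,\ VR^\vartheta d^{-\beta(1-\vartheta)}\bigr\}&\text{if }q<r.
\end{cases}
\]
Here $\vartheta=\gamma/(\beta+\gamma)$, and $\gamma/\beta$ is read as $1$ if $q=r=2$.
\end{theorem}

For example, let $(p,q,r)=(2,3,6)$ and $(l,m,n)=(k^5,k^4,k^{10})$. The bounds in \eqref{eq:ZFL} have orders $k^{-25/6}$ and $k^{9/2}$. The best upper bound obtained by dropping one space from the cycle has order $k^{11/3}$. The true order is $k^{32/9}$.

For the second range of exponents, and more generally for $2\le q\le r$ with $r>2$, we define
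\begin{equation}\label{eq:kappa}
\kappa=\kappa(d,n)=\min\bigl\{d^{1-\beta/\gamma},\ (n/d)^{1/(r(\beta+\gamma))}\bigr\}.
\end{equation}

\begin{theorem}[Exponents larger than two]\label{thm:large}
Let $2<p,q\le r\le\infty$ and $l,m,n\in\mathbb{N}$. Then
\[
\|\mu_{l,m,n}\|_{p,q,r}\gtrsim d^{\,1+1/r-1/\min(p,q)}\,\kappa^{1/p-1/r}.
\]
The reverse estimate holds in each of these cases: {\upshape(a)} $n=d$ or $r=\infty$; {\upshape(b)} $l=d$ and $q\ge p$; {\upshape(c)} $m=d$ and $p\ge q$.
\end{theorem}

In view of Lemma~\ref{lem:simple}, the two theorems leave only one situation undecided: the exponents are distinct, all lie in $(1,2)$ or all in $(2,\infty)$, and the one nearest to $2$ carries a dimension smaller than the other two. This cannot happen when $l=m=n$, and there the constants can be made absolute. Let
\[
\theta=\begin{cases}
1-\max\{\alpha,\ \beta,\ \gamma,\ \alpha-\beta+\gamma\}&\text{if }p\le2\le q,r,\\
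1-1/\min(p,q,r)+1/\max(p,q,r)&\text{if }p,q,r>2,
\end{cases}
\]
and extend $\theta$ to all triples by rotation and transposition. Let $\Delta$ be the $\ell_1$-distance from $(1/p,1/q,1/r)$ to the nearest cyclic permutation of $(1,1/2,0)$.

\begin{theorem}[Quantitative uniqueness]\label{thm:unique}
There is an absolute constant $C$ such that for all $p,q,r\in[1,\infty]$ and $l,m,n\in\mathbb{N}$,
\[
\|\mu_{l,m,n}\|_{p,q,r}\ge C^{-1}d^\theta\qquad\text{and}\qquad\|\mu_{n,n,n}\|_{p,q,r}\le Cn^\theta.
\]
Moreover $\min(\Delta,1/2)\le\theta\le\Delta$. Hence, if the exponents vary with $n$, then $\|\mu_{n,n,n}\|_{p,q,r}$ stays bounded if and only if $\Delta\log n$ does.
\end{theorem}

On the line $p=1$, $r=\infty$, the last assertion is due to Santos and Serrano-Rodr\'iguez \cite[Theorem~D]{SS}, who prove it there for rectangular formats as well.

Our tools are classical. The upper bounds use Krivine's lattice form of Grothendieck's inequality, a change of density in the spirit of Lewis \cite{Lewis}, and sparse random test vectors, an idea from \cite{Ros,GPP}. The lower bounds combine Euclidean sections of $\ell_t^N$ \cite{BDGJN} with sparse random matrices, which are also used for the two-space problem in \cite{NPS}. To fit three spaces together, we pass through a mixed space $\ell_q^h(\ell_2^k)$ with $hk=d$ and tune $h$ to all three of them.

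Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:upper} and \ref{thm:lower}. Theorems~\ref{thm:large} and \ref{thm:unique} are proved in Sections~\ref{sec:large} and \ref{sec:unique}.

\section{Norms of Strassen's tensor}\label{sec:norms}

We write $\|A\|_{s,t}$ for the norm of $A:\ell_s\to\ell_t$, and we abbreviate $a=1/p$, $b=1/q$, $c=1/r$.

\begin{lemma}\label{lem:simple}
The norm $\|\mu_{l,m,n}\|_{p,q,r}$ has the following properties.
\begin{enumerate}[\upshape(i)]
\item It is unchanged if the list $(p,m),(q,l),(r,n)$ is permuted cyclically, or is replaced by $(r^*,n),(q^*,l),(p^*,m)$.
\item It is nondecreasing in each dimension. Changing an exponent that carries the dimension $N$ from $s$ to $t$ changes it by a factor of at most $N^{|1/s-1/t|}$.
\item If $p=q$, it is the maximum of $|\tr(BA)|$ over contractions $A:\ell_p^{\min(l,m)}\to\ell_r^n$ and $B:\ell_r^n\to\ell_p^{\min(l,m)}$.
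\item Its values over $\R$ and $\mathbb{C}$ differ by a factor of at most $8$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), rotate or transpose \eqref{eq:cycle}. For (ii), pad with zeros and use H\"older's inequality. For (iii), compose the two maps adjacent to the larger of $\ell_p^m$ and $\ell_p^l$; conversely, let $X$ be a coordinate inclusion or projection. For (iv), complexification at most doubles the norm of a real matrix, and the real and imaginary parts of a complex contraction are real contractions.
\end{proof}

The quantity in (iii) is symmetric in its two spaces. So if two of three exponents larger than $2$ coincide, we may assume $p=q\le r$ and $l=m$, and Theorem~\ref{thm:large} gives the order. By (iv) we work over $\R$ from now on.

For a matrix $A$ with rows $A_x$, put
\[
\|A\|_{[t]}=\bigl\|(\|A_x\|_2)_x\bigr\|_t .
\]
Thus $\|A\|_{[2]}$ is the Frobenius norm $\|A\|_F$. For $t\ge2$, Minkowski's inequality gives $\|A\|_{[t]}^2\le\sum_i\|Ae_i\|_t^2$. Each row has length at most $\|A\|_{2,t}$. Therefore
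\begin{equation}\label{eq:trivial}
\|A\|_{[t]}\le\min(\sqrt d,N^{1/t})\,\|A\|_{2,t}\qquad(A\in\R^{N\times d},\ t\ge2).
\end{equation}

We use the following published results.

\smallskip\noindent\emph{Krivine's theorem} \cite{Kri}, \cite[Theorem~1.f.14]{LT}. For all $s,t\in[1,\infty]$,
\begin{equation}\label{eq:krivine}
\|BA\|_{[t]}\le K_G\|B\|_{s,t}\|A\|_{[s]}.
\end{equation}

\noindent\emph{Rosenthal's inequality} \cite{Ros}. For independent centered random variables $\xi_i$ and $2\le t<\infty$,
\[
\E\Bigl|\sum\xi_i\Bigr|^t\lesssim\Bigl(\sum\E\xi_i^2\Bigr)^{t/2}+\sum\E|\xi_i|^t.
\]

\noindent\emph{Lewis's theorem} \cite{Lewis}. A $k$-dimensional subspace of $\ell_t^N$ has Banach--Mazur distance at most $k^{|1/t-1/2|}$ from $\ell_2^k$.

\smallskip\noindent\emph{Chevet's inequality} \cite{Che}. Let $G$ be a standard Gaussian matrix and let $K,K'$ be symmetric convex bodies. Up to an absolute constant, $\E\sup_{x\in K,\,y\in K'}\langle Gx,y\rangle$ is at most $\rad(K)w(K')+\rad(K')w(K)$. Here $\rad$ is the Euclidean radius, and $w(K)=\E\sup_{x\in K}\langle g,x\rangle$ for a standard Gaussian vector $g$.

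\smallskip\noindent\emph{Seginer's theorem} \cite{Seg}. If $B$ has independent, identically distributed, centered entries, then $\E\|B\|_{2,2}$ is at most an absolute constant times the expected largest Euclidean length of a row or column of $B$.

\smallskip
The next lemma is a standard consequence of \eqref{eq:krivine}, also going back to \cite{Kri}.

\begin{lemma}\label{lem:factor}
Let $p\le2\le r$ and $\|M\|_{r,p}\le1$. Then $M=D_1OD_2$, where $\|O\|_{2,2}\le K_G$ and $D_1,D_2$ are nonnegative diagonal matrices with $\|D_1\|_{2,p}\le1$ and $\|D_2\|_{r,2}\le1$.
\end{lemma}
\begin{proof}
For finite families of vectors, with squares taken coordinatewise, \eqref{eq:krivine} gives
\[
\sum_i\langle Mx_i,y_i\rangle\le\frac{K_G}2\Bigl(\Bigl\|\sum_ix_i^2\Bigr\|_{r/2}+\Bigl\|\sum_iy_i^2\Bigr\|_{p^*/2}\Bigr).
\]
By the minimax theorem there are nonnegative $u,v$ in the dual unit balls of $\ell_{r/2}$ and $\ell_{p^*/2}$ such that $2\langle Mx,y\rangle\le K_G(\langle u,x^2\rangle+\langle v,y^2\rangle)$ for all $x,y$. Let $D_2,D_1$ have diagonals $\sqrt u,\sqrt v$. By homogeneity $\langle Mx,y\rangle\le K_G\|D_2x\|_2\|D_1y\|_2$, which gives the factorization.
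\end{proof}

The conditions on $D_1$ and $D_2$ say that their diagonals lie in the unit balls of $\ell_{1/\alpha}$ and $\ell_{1/\gamma}$.

\section{Euclidean sections and sparse matrices}\label{sec:matrices}

This section supplies the matrices for our lower bounds. Let $L_t^N$ be $\R^N$ with the $L_t$-norm of the uniform probability measure. Replacing $\ell_t^N$ by $L_t^N$ in \eqref{eq:cycle} does not change the product of the three operator norms. A star on a matrix denotes its adjoint for the $L_2$ inner products. We need maps $Z:\R^d\to\R^N$ with
\begin{equation}\label{eq:frame}
\|Z:L_2\to L_2\|\lesssim1\qquad\text{and}\qquad\tr(Z^*Z)\gtrsim d.
\end{equation}
Every $L_2$-isometry satisfies \eqref{eq:frame}.

\begin{lemma}\label{lem:sections}
Let $2\le q,t\le\infty$, let $k$ be a power of two, and let $h,N\in\mathbb{N}$ with $hk\le N$.
\begin{enumerate}[\upshape(i)]
\item Suppose that $h$ is a power of two, and that $k=1$ if $q=\infty$. Then there is an $L_2$-isometry $F:\R^{hk}\to\R^{N'}$ with $N'\le N$ and
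\[
\|F^*:L_{t^*}\to L_q^h(L_2^k)\|\lesssim\max\{h^\beta,\ \sqrt{hk}\,N^{-1/t}\}.
\]
\item There is an $L_2$-isometry $J:\R^{hk}\to\R^{N'}$ with $N'\le N$ and
\[
\|J:L_t^h(L_2^k)\to L_t\|\lesssim\max\{1,\ \sqrt k\,(h/N)^{1/t}\},\qquad\|J^*:L_t\to L_t^h(L_2^k)\|\le1.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $s=hk$. If $q=\infty$ or $t=\infty$, the claimed bound is $\sqrt s$. An $s\times s$ Hadamard matrix divided by $\sqrt s$ then works, since its norm from $L_1$ to $L_\infty$ is $\sqrt s$.

Otherwise let $G=U|G|$ be the polar decomposition of an $N\times N$ standard Gaussian matrix. Let $F$ be $\sqrt{N/s}$ times the first $s$ columns of $U$. The factors $U$ and $|G|$ are independent, and $\E|G|=c_NI$ with $c_N\gtrsim\sqrt N$. So $\E(G\mid U)=c_NU$. Let $K$ be the unit ball of $L_{q^*}^h(L_2^k)$, and let $K'$ be $N^{-1/t}$ times the unit ball of $\ell_{t^*}^N$. Then
\[
\rad(K)=\sqrt s\,h^\beta,\qquad w(K)\le s\sqrt q,\qquad\rad(K')=N^{-1/t},\qquad w(K')\le\sqrt t.
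\]
The inequalities of Jensen and Chevet give $\E\|F:L_{q^*}^h(L_2^k)\to L_t\|\lesssim h^\beta+\sqrt s\,N^{-1/t}$. Now take adjoints.

(ii) Apply (i) with $(q,h,k,N)$ replaced by $(2,1,k,\lfloor N/h\rfloor)$, and let $J$ be the direct sum of $h$ copies of the resulting isometry. The bound on $J^*$ holds because the $L_t$-norm dominates the $L_2$-norm on each block.
\end{proof}

The next lemma concerns only two spaces; compare \cite{GPP,NPS}. We prove it in the form that we need. The count of entries in small submatrices follows an idea of Kahn and Szemer\'edi \cite{FKS}.

\begin{lemma}\label{lem:sparse}
Let $2\le q\le r\le\infty$ with $r>2$, let $d\le n$ with $d$ a power of two, and let $\kappa=\kappa(d,n)$. There is a map $S:\R^d\to\R^{n'}$ with $n'\le n$ that satisfies \eqref{eq:frame} and
\[
\|S:L_q\to L_r\|\lesssim d^{\gamma-\beta}\kappa^{-\gamma},\qquad\|S^*:L_\infty\to L_\infty\|\lesssim\sqrt\kappa.
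\]
\end{lemma}
\begin{proof}
If $\kappa$ is below any fixed constant, take the identity. So assume that $\kappa$ is large; in particular $q<r<\infty$. Let $s$ be the largest power of two with $s^{1-\beta/\gamma}\le\kappa$, and put
\[
k=s^{1-\beta/\gamma}\asymp\kappa,\qquad N=\lfloor sk^{(\beta+\gamma)/c}\rfloor.
\]
Then $s\le d$ and $s\le N\le sn/d$. It suffices to find $S_0:\R^s\to\R^{N'}$ with $N'\le N$ that satisfies \eqref{eq:frame} in dimension $s$ and
\begin{equation}\label{eq:block}
\|S_0:L_q\to L_r\|\lesssim1,\qquad\|S_0^*:L_\infty\to L_\infty\|\lesssim\sqrt k.
\end{equation}
Indeed, the direct sum of $d/s$ copies of $S_0$ has norm $\lesssim(d/s)^{b-c}=d^{\gamma-\beta}k^{-\gamma}$ from $L_q$ to $L_r$, and it inherits the other properties.

If $q=2$, then $k=s$ and $N=\lfloor s^{r/2}\rfloor$, and Lemma~\ref{lem:sections}(ii) with $h=1$, $t=r$ provides $S_0$. Now let $q>2$. Put $\delta=k/s=s^{-\beta/\gamma}$, $k'=\delta N\ge k$, and $\Lambda=k^{1-b}$. The parameters were chosen so that
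\begin{equation}\label{eq:balance}
(k')^c\asymp\Lambda\asymp k^{1/2}s^{-b}N^c,\qquad\log N\asymp\log s.
\end{equation}
Let $B$ be an $N\times s$ matrix with independent entries, equal to $1$ or $-1$ with probability $\delta/2$ each, and to $0$ otherwise. Since $k$ is a positive power of $s$, Chernoff's bound shows that the following fails with probability smaller than any power of $1/s$: each row has at most $2k$ nonzero entries, and each column has between $k'/2$ and $2k'$. By Seginer's theorem, $\|B\|_{2,2}\lesssim\sqrt{k'}$ with probability at least $1/2$. We claim that
\begin{equation}\label{eq:claim}
\|B\|_{q,r}\lesssim\Lambda
\end{equation}
with probability tending to $1$ as $s\to\infty$. Granting this, fix $B$ with all these properties and let $S_0=k^{-1/2}B$. Then $S_0^*=(\sqrt k/k')B^\tp$ and $S_0^*S_0=B^\tp B/k'$. So \eqref{eq:frame} holds, and \eqref{eq:block} follows from \eqref{eq:balance}, \eqref{eq:claim}, and the column counts.

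To prove \eqref{eq:claim}, let $\varphi(i,j)$ be the maximum of $\langle Bx,y\rangle$ over vectors $x,y$ with entries in $\{0,\pm1\}$ and supports of sizes $i,j$. The coordinates of a unit vector of $\ell_q$ whose ranks by magnitude lie in $[i,2i)$ have modulus at most $i^{-b}$. Decomposing unit vectors of $\ell_q$ and $\ell_{r^*}$ in this way gives
\begin{equation}\label{eq:dyadic}
\|B\|_{q,r}\le\sum_{i,j}\varphi(i,j)\,i^{-b}j^{c-1},
\end{equation}
where, here and below, $i\le s$ and $j\le N$ run over powers of two. The row and column counts give $\varphi(i,j)\le2\min(kj,k'i)$. Put
\[
\psi(i,j)=\min(i,kj)+\min(j,k'i),
\]
so that $\min(i+j,kj,k'i)\le2\psi(i,j)$. Summing the first term of $\psi$ over $i$ and the second over $j$, we get for every $t\ge1$
\begin{equation}\label{eq:psi}
\sum_{i,j\ge t}\psi(i,j)\,i^{-b}j^{c-1}\lesssim\sum_{j\ge t}k^{1-b}j^{c-b}+\sum_{i\ge t}(k')^ci^{c-b}\lesssim\Lambda t^{c-b}.
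\end{equation}
Let $\varepsilon=\beta(\gamma-\beta)/(2\gamma^2)$ and $t_0=s^{-\varepsilon}/\delta$. Note that $t_0$ is a positive power of $s$.

\emph{Pairs with $\min(i,j)\le t_0$.} The number of nonzero entries in a given $j\times i$ submatrix is binomial with mean $\delta ij\le s^{-\varepsilon}(i+j)$. For a large constant $C=C(q,r)$, it exceeds $C(i+j)$ with probability at most $s^{-\varepsilon C(i+j)}\le N^{-2(i+j)}$. There are at most $N^{i+j}$ such submatrices. So with probability tending to $1$ we have $\varphi\lesssim\psi$ for all these pairs. By \eqref{eq:psi} with $t=1$, they contribute $\lesssim\Lambda$ to \eqref{eq:dyadic}.

\emph{Pairs with $i,j>t_0$.} There are at most $e^H$ choices of $(x,y)$, where $H=i\log(2s)+j\log(6N/j)$. By Bernstein's inequality each satisfies $\langle Bx,y\rangle\lesssim\sqrt{\delta ijH}+H$, except with probability $e^{-2H}$. Also $\sum_{i,j}e^{-H}\to0$, and $H\lesssim(i+j)\log s$. So with probability tending to $1$, all these pairs satisfy
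\[
\varphi(i,j)\lesssim j\sqrt{\delta i\log(6N/j)}+i\sqrt{\delta j\log s}+\psi(i,j)\log s.
\]
Since $0<c<b<1/2$, the three terms contribute to \eqref{eq:dyadic} at most constant multiples of
\[
\sqrt\delta\,s^\beta N^c\asymp\Lambda,\qquad
s^{1-b}t_0^{-\gamma}\sqrt{\delta\log s}=\Lambda s^{-\varepsilon\gamma}\sqrt{\log s},\qquad
\Lambda t_0^{c-b}\log s.
\]
Each is $\lesssim\Lambda$, which proves \eqref{eq:claim}.
\end{proof}

\section{Grothendieck--H\"older inequality for exponents straddling two}\label{sec:ineq}

In this section $p\le2\le q,r$, and $V,R,\Gamma,\vartheta$ are as in Theorem~\ref{thm:main}. Note that $R\le d^\gamma$, because $n\ge d$. We begin with the upper bound.

\begin{theorem}\label{thm:upper}
For $p\le2\le q,r$ and all $l,m,n$, we have $\|\mu_{l,m,n}\|_{p,q,r}\lesssim d/\Gamma$. In addition,
\begin{equation}\label{eq:basic}
\|\mu_{l,m,n}\|_{p,q,r}\le K_G^2\,d/\max(V,R).
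\end{equation}
\end{theorem}
\begin{proof}
Let $X,Y,M$ be contractions, and write $M=D_1OD_2$ as in Lemma~\ref{lem:factor}. Then $|\tr(XMY)|\le K_G\tau$, where $\tau$ is the trace norm of $D_2YXD_1$. This matrix has rank at most $d$. Its singular value decomposition gives $U_1\in\R^{m\times d}$ and $U_2\in\R^{n\times d}$ with orthonormal columns such that
\[
\tau=\tr(U_2^\tp D_2YA),\qquad A=XD_1U_1\in\R^{l\times d}.
\]
Clearly $\|A\|_{2,q}\le1$. The inequalities of Minkowski and H\"older give $\|A\|_{[q]}\le\|XD_1\|_{[q]}\le\|D_1\|_F\le m^{1/p^*}$. Together with \eqref{eq:trivial}, this shows that
\[
\|A\|_{[q]}\le\sigma\coloneqq\sqrt d/V.
\]
For any $W\in\R^{n\times d}$ of rank at most $s$,
\begin{equation}\label{eq:rank}
|\tr(U_2^\tp D_2W)|\le\sqrt s\,\|D_2W\|_F\le\sqrt s\,\|W\|_{[r]}.
\end{equation}
We have $\|YA\|_{[r]}\le K_G\sigma$ by \eqref{eq:krivine}, and $\|YA\|_{[r]}\le\sqrt d/R$ by \eqref{eq:trivial}. This proves \eqref{eq:basic}.

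If $R=1$ or $q=r$, then $\Gamma=\max(V,R)$ and we are done. So assume that $q\ne r$ and $R>1$. Then $r>2$ and
\begin{equation}\label{eq:VR}
\sigma n^c=d/(VR).
\end{equation}

\smallskip\noindent\textsc{Case I: $q>r$.} If $V\ge d^\beta$, then $V^{\gamma/\beta}\ge R$, so $\Gamma=V$ and \eqref{eq:basic} suffices. Otherwise $q<\infty$, and $h=V^{1/\beta}$ lies in $[1,d)$.

Let $u_y\in\R^d$ be the rows of $U_2$, so that $\sum_yu_yu_y^\tp=I$ and $\|u_y\|_2\le1$. Put $\varepsilon_y=h\|u_y\|_2^2/d\le1$. These numbers sum to $h$. Let $\zeta_y$ be independent symmetric random variables with $|\zeta_y|=\varepsilon_y^{-1/2}$ with probability $\varepsilon_y$, and $\zeta_y=0$ otherwise. Put
\[
f=\sum_y\zeta_yAu_y\in\R^l,\qquad g=D_2\zeta\in\R^n.
\]
Since $q^*\le r^*$,
\[
\tau=\sum_y(D_2)_{yy}(YAu_y)_y=\E\langle Yf,g\rangle\le(\E\|f\|_q^q)^{1/q}(\E\|g\|_{r^*}^{r^*})^{1/r^*}.
\]
Rosenthal's inequality, applied to each coordinate of $f$, gives
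\[
\E\|f\|_q^q\lesssim\|A\|_{[q]}^q+\sum_{u_y\ne0}\varepsilon_y^{1-q/2}\|u_y\|_2^q\le\sigma^q+h(d/h)^{q/2}=2\sigma^q.
\]
H\"older's inequality with $1/r^*=\gamma+\gamma+c$ gives
\[
(\E\|g\|_{r^*}^{r^*})^{1/r^*}=\bigl\|\bigl((D_2)_{yy}\,\varepsilon_y^\gamma\bigr)_y\bigr\|_{r^*}\le h^\gamma n^c.
\]
By \eqref{eq:VR}, $\tau\lesssim\sigma n^ch^\gamma=d/(V^{1-\gamma/\beta}R)$, as required.

\smallskip\noindent\textsc{Case II: $q<r$.} We show that
\begin{equation}\label{eq:goal}
\tau\lesssim(\sigma n^c)^\vartheta\min\{d,\ \sigma d^{1-b}\}^{1-\vartheta}.
\end{equation}
By \eqref{eq:VR} and the identity $\sigma d^{1-b}=d^{1+\beta}/V$, this accounts for the last two terms of $\Gamma$. If $q=2$, then $\vartheta=1$, and \eqref{eq:goal} follows from $\tau\le\|D_2Y\|_F\|A\|_F\le n^c\sigma$.

Let $q>2$. For each nonzero row $A_x$ of $A$, put $\nu_x=\|A_x\|_2^q/\sigma^q$ and $\phi_x=A_x/\|A_x\|_2$. The measure $\nu$ has mass at most $1$. For $v\in\R^d$ write $\widehat v(x)=\langle\phi_x,v\rangle$, so that
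\[
\|Av\|_q=\sigma\|\widehat v\|_{L_q(\nu)}.
\]
The positive semidefinite matrix $\sum_x\nu_x\phi_x\phi_x^\tp$ has trace at most $1$, so its $i$th largest eigenvalue is at most $1/i$. Fix an orthonormal eigenbasis in this order. Let $s\le d$ be a power of two, and let $\Pi_s$ be the orthogonal projection onto the eigenvectors with indices in $[s,2s)$. Every $v$ in its range satisfies
\[
\|\widehat v\|_{L_2(\nu)}\le s^{-1/2}\|v\|_2,\qquad\|\widehat v\|_{L_\infty(\nu)}\le\|v\|_2.
\]
Hence $\|\widehat v\|_{L_q(\nu)}\le s^{-b}\|v\|_2$, and so $\|A\Pi_s\|_{2,q}\le\min\{1,\sigma s^{-b}\}$.

Let $w_y$ be the rows of $W=YA\Pi_s$, and put $z_y=\|\widehat w_y\|_{L_r(\nu)}$. Since $\widehat w_y(x)=(W\phi_x)_y$, summing first over $y$ gives
\[
\|z\|_r\le\max_x\|W\phi_x\|_r\le\min\{1,\sigma s^{-b}\}.
\]
Now we test $Y$ on the vector $Aw_y$. Put $\lambda=\beta/\gamma$, so that $b=(1-\lambda)/2+\lambda c$. As $w_y$ lies in the range of $\Pi_s$,
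\[
\|w_y\|_2^2=(YAw_y)_y\le\|Aw_y\|_q=\sigma\|\widehat w_y\|_{L_q(\nu)}\le\sigma\bigl(s^{-1/2}\|w_y\|_2\bigr)^{1-\lambda}z_y^\lambda.
\]
Because $\vartheta=1/(1+\lambda)$, this says that $\|w_y\|_2\le\sigma^\vartheta s^{1/2-\vartheta}z_y^{1-\vartheta}$. By \eqref{eq:rank} and H\"older's inequality,
\[
|\tr(U_2^\tp D_2YA\Pi_s)|\le\sigma^\vartheta s^{1-\vartheta}n^{c\vartheta}\|z\|_r^{1-\vartheta}\le(\sigma n^c)^\vartheta\min\{s,\ \sigma s^{1-b}\}^{1-\vartheta}.
\]
The projections $\Pi_s$ sum to the identity. Since $\vartheta<1$, the last bound grows geometrically as $s$ runs over the powers of two, and summing gives \eqref{eq:goal}.
\end{proof}

The matrices of Section~\ref{sec:matrices} show that this bound is attained up to a constant.

\begin{theorem}\label{thm:lower}
For $p\le2\le q,r$ and all $l,m,n$, we have $\|\mu_{l,m,n}\|_{p,q,r}\gtrsim d/\Gamma$.
\end{theorem}
\begin{proof}
We use only that $l,m,n\ge d$. Rounding $d$ down changes $V,R,\Gamma$ by bounded factors, so we may assume that $d$ is a power of two. Let $h_0\le d$ be the largest power of two with $h_0^\beta\le V$. Then
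\[
\sqrt d\,l^{-b}\le\min(V,d^\beta)\asymp h_0^\beta.
\]
If $q\in\{2,\infty\}$, then $h_0=d$. If $h_0<d$, then $h_0^\beta\asymp V$.

Let $h\in[h_0,d]$ be a power of two, and put $k=d/h$ and $E=L_q^h(L_2^k)$. Apply Lemma~\ref{lem:sections}(i) with $(t,N)=(p^*,m)$, and Lemma~\ref{lem:sections}(ii) with $(t,N)=(q,l)$. Since $\sqrt k\,(h/l)^b=\sqrt d\,l^{-b}h^{-\beta}\lesssim1$, we obtain $L_2$-isometries $F$ and $J$ with
\[
\|F^*:L_p\to E\|\lesssim\max(V,h^\beta),\qquad\|J:E\to L_q\|\lesssim1,\qquad\|J^*:L_q\to E\|\le1.
\]
Given $Z:\R^d\to\R^{n'}$ with $n'\le n$ satisfying \eqref{eq:frame}, set
\[
X=JF^*,\qquad Y=ZJ^*,\qquad M=FZ^*.
\]
Then $\tr(XMY)=\tr(Z^*Z)\gtrsim d$. Also $\|M:L_r\to L_p\|\le\|M:L_2\to L_2\|\lesssim1$, because $p\le2\le r$. It therefore suffices to choose $h$ and $Z$ such that
\begin{equation}\label{eq:cost}
\max(V,h^\beta)\,\|Z:E\to L_r\|\lesssim\Gamma.
\end{equation}
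One candidate is the isometry $Z_h$ of Lemma~\ref{lem:sections}(ii) with $(t,N)=(r,n)$, for which
\begin{equation}\label{eq:Zh}
\|Z_h:L_r^h(L_2^k)\to L_r\|\lesssim\max\{1,Rh^{-\gamma}\}.
\end{equation}

\smallskip\noindent\textsc{Case I: $q\ge r$.} Take $h=h_0$ and $Z=Z_h$. The identity from $E$ to $L_r^h(L_2^k)$ is a contraction, so the left side of \eqref{eq:cost} is $\lesssim V\max\{1,Rh^{-\gamma}\}$. If $h=d$, this equals $V$. Otherwise $h^\gamma\asymp V^{\gamma/\beta}$, and it is $\lesssim\Gamma$.

\smallskip\noindent\textsc{Case II: $q<r$ and $R>h_0^\gamma$.} Here $h_0<d$, so $V\asymp h_0^\beta$. Let $h$ be the least power of two with $h^\gamma\ge R$, and take $Z=Z_h$. Then $h_0<h\le d$. The identity from $E$ to $L_r^h(L_2^k)$ has norm $h^{\gamma-\beta}$. By \eqref{eq:Zh}, the left side of \eqref{eq:cost} is $\lesssim h^\beta h^{\gamma-\beta}\asymp R$.

\smallskip\noindent\textsc{Case III: $q<r$ and $R\le h_0^\gamma$.} Take $h=h_0$. The hypothesis gives $n^c\ge\sqrt k\,h^c$. Put $n_1=\lfloor nk^{-r/2}\rfloor$ if $r<\infty$. If $r=\infty$, then $k=1$, and we put $n_1=n$. In both cases
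\[
h\le n_1\le n/k,\qquad\sqrt k\,(n_1/n)^c\le1,\qquad(h/n_1)^c\lesssim Rh^{-\gamma}.
\]
Lemma~\ref{lem:sparse}, with $(h,n_1)$ in place of $(d,n)$, gives $S:\R^h\to\R^{n_2}$ with $n_2\le n_1$ and
\[
\|S:L_q\to L_r\|\lesssim\max\bigl\{1,\ h^{\gamma-\beta}(h/n_1)^{c\vartheta}\bigr\}\lesssim\max\bigl\{1,\ R^\vartheta h^{-\beta(1-\vartheta)}\bigr\}.
\]
Here we used $\gamma-\beta-\gamma\vartheta=-\beta(1-\vartheta)$. By \eqref{eq:krivine}, the same bound holds for $S\otimes I_k:E\to L_r^{n_2}(L_2^k)$. Lemma~\ref{lem:sections}(ii) gives an $L_2$-isometry $J':L_r^{n_2}(L_2^k)\to L_r^{n'}$ of norm $\lesssim1$, with $n'\le n$. The map $Z=J'(S\otimes I_k)$ satisfies \eqref{eq:frame}. Since $h^\beta\asymp\min(V,d^\beta)$, the left side of \eqref{eq:cost} is at most a constant times
\[
V\max\bigl\{1,\ R^\vartheta\min(V,d^\beta)^{-(1-\vartheta)}\bigr\}=\max\bigl\{V,\ (VR)^\vartheta,\ VR^\vartheta d^{-\beta(1-\vartheta)}\bigr\}\le\Gamma.\qedhere
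\]
\end{proof}

\section{Grothendieck--H\"older inequality for exponents larger than two}\label{sec:large}

When $p>2$, Lemma~\ref{lem:factor} is no longer available. In cases (b) and (c) we test the cycle on sparse vectors in its smallest space instead.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
The claimed order is $d^{1+c-\max(a,b)}\kappa^{a-c}$.

For the lower bound, round $d$ down to a power of two and take $S$ from Lemma~\ref{lem:sparse}. Let $X:L_p^d\to L_q^d$ be the identity, $Y=S$, and $M=S^*$. Interpolation between $L_2$ and $L_\infty$ gives
\[
\|S^*:L_r\to L_p\|\le\|S^*:L_p\to L_p\|\lesssim\kappa^{1/2-a}.
\]
The trace is $\gtrsim d$. The product of the three norms is at most a constant times
\[
d^{\max(a-b,0)}\cdot d^{b-c}\kappa^{c-1/2}\cdot\kappa^{1/2-a}=d^{\max(a,b)-c}\kappa^{c-a}.
\]
This proves the lower bound. For the upper bound, let $X,Y,M$ be contractions.

\smallskip\noindent\textsc{Case} (a). Here $\kappa=1$ and $n^c=d^c$, so by Lemma~\ref{lem:simple}(ii) we may assume $r=\infty$. Let $t=\min(p,q)$. The operator $YXM$ on $\ell_\infty^n$ is a product $BA$ of two contractions through an $\ell_t$-space, and one of them has rank at most $d$. Apply Lewis's theorem to the range of $A$ or to the range of $B^\tp$. We find that $BA$ factors through $\ell_2^d$, with product of norms at most $d^{1/2-1/t}$. By \eqref{eq:basic} for the exponents $(2,2,\infty)$, its trace has modulus at most $K_G^2d^{1-1/t}$.

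\smallskip\noindent\textsc{Cases} (b) \textsc{and} (c). We may assume $r<\infty$. Write $\tr(XMY)=\tr(BW)$ with $W\in\R^{n\times d}$, where $(W,B)=(Y,XM)$ in case (b), and $(W,B)=(YX,M)$ in case (c). Suppose that a set $I\subseteq\{1,\dots,d\}$ and a number $\Lambda$ satisfy
\begin{equation}\label{eq:flat}
\|Wx\|_r\le\Lambda\,|\supp x|^b\qquad\text{for all }x\in\{0,\pm1\}^I.
\end{equation}
We claim that then
\begin{equation}\label{eq:partial}
\Bigl|\sum_{i\in I}(BW)_{ii}\Bigr|\lesssim\Lambda\,|I|^{1-a}d^c\kappa^{a-c}.
\end{equation}

Let $W_I$ consist of the columns of $W$ indexed by $I$. By \eqref{eq:flat}, the $\ell_r$-norm of all its entries is at most $\Lambda d^c$. We first show that
\begin{equation}\label{eq:square}
\|W_I\|_{[r]}\lesssim\Lambda d^c\kappa^\gamma.
\end{equation}
Averaging over $x\in\{\pm1\}^I$ gives $\|W_I\|_{[r]}\le(\E\|Wx\|_r^r)^{1/r}\le\Lambda d^b$. This is \eqref{eq:square} if $\kappa$ equals the first term in \eqref{eq:kappa}. Otherwise $n^c=d^c\kappa^{\beta+\gamma}$. By \eqref{eq:flat}, the $i$th largest modulus in any row $w$ of $W_I$ is at most $\Lambda i^{b-1}$. Separating the $\lfloor\kappa\rfloor$ largest from the rest, and using $b<1/2$, we get
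\[
\|w\|_2\lesssim\kappa^\gamma\|w\|_r+\Lambda\kappa^{-\beta}.
\]
Taking the $\ell_r$-norm over the $n$ rows gives \eqref{eq:square} again.

Let $\eta\in\{0,\pm1\}^I$ have independent symmetric coordinates, each nonzero with probability $1/\kappa$. Rosenthal's inequality and \eqref{eq:square} give
\[
(\E\|W\eta\|_r^r)^{1/r}\lesssim\kappa^{-1/2}\|W_I\|_{[r]}+\kappa^{-c}\Lambda d^c\lesssim\Lambda(d/\kappa)^c.
\]
Moreover $\E\|B^\tp\eta\|_{r^*}^{p^*}\le|I|/\kappa$. In case (c) this follows from $\|B^\tp\eta\|_{r^*}\le\|\eta\|_{p^*}$. In case (b) it follows from $\|B^\tp\eta\|_{r^*}\le\|X^\tp\eta\|_{p^*}$ and
\[
\E\|X^\tp\eta\|_{p^*}^{p^*}\le\kappa^{-1}\sum_{i\in I}\|X^\tp e_i\|_{p^*}^{p^*},
\]
which holds coordinatewise because $p^*\le2$. The sum in \eqref{eq:partial} equals $\kappa\,\E\langle W\eta,B^\tp\eta\rangle$. As $r^*\le p^*$, H\"older's inequality bounds it by a constant times $\kappa\Lambda(d/\kappa)^c(|I|/\kappa)^{1-a}$. This proves \eqref{eq:partial}.

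In case (b), \eqref{eq:flat} holds with $\Lambda=1$ for the whole index set, and we are done.

In case (c), let $K$ be a nonempty set of indices. Choose a maximal family of disjointly supported vectors $x_j\in\{0,\pm1\}^K$ with
\[
\|Xx_j\|_q^q>2|K|^{q/p-1}|\supp x_j|.
\]
Since $q\ge2$, averaging over signs gives $\sum_j\|Xx_j\|_q^q\le\E\|X\sum_j\pm x_j\|_q^q\le|K|^{q/p}$. So the supports cover at most half of $K$. By maximality, the remainder $I$ of $K$ satisfies \eqref{eq:flat} with $\Lambda=2^b|K|^{a-b}$. By \eqref{eq:partial}, it contributes $\lesssim|K|^{1-b}d^c\kappa^{a-c}$ to the trace. Start with $K=\{1,\dots,d\}$ and repeat with $K\setminus I$. The size of $K$ at least halves at each step, so the total is $\lesssim d^{1-b+c}\kappa^{a-c}$.
\end{proof}

\section{Uniqueness of Grothendieck's inequality is stable}\label{sec:unique}

The implied constants so far depend on the exponents. For equal dimensions we avoid this by using identity and Hadamard matrices, the test matrices of \cite[Section~5]{ZFL}. The bounds \eqref{eq:ZFL} and \eqref{eq:basic} show that these matrices are optimal up to an absolute constant.

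\begin{proof}[Proof of Theorem~\ref{thm:unique}]
By Lemma~\ref{lem:simple}(i) it suffices to treat the two ranges in the definition of $\theta$; the estimates then also show that its extension to all triples is consistent. In both ranges $0\le\theta\le1$. So in the lower bound we may assume that $l=m=n=d$ is a power of two, at the cost of a factor $2$.

\smallskip\noindent\textsc{Case I: $p\le2\le q,r$.} Let $X$ be a Hadamard matrix divided by $\sqrt d$, let $Y=I$, and let $M=X^\tp$. The trace is $d$. The matrix $X$ has norm $1$ on $L_2$, and norm $\sqrt d$ from $L_1$ to $L_\infty$. Put $1/t=1/2+\max(\alpha,\beta)$. By interpolation,
\[
\|X:L_p\to L_q\|\le\|X:L_t\to L_{t^*}\|\le d^{\max(\alpha,\beta)}.
\]
Also $\|Y:L_q\to L_r\|=d^{\max(\gamma-\beta,0)}$ and $\|M:L_r\to L_p\|\le1$. The lower bound follows, since
\[
\max(\alpha,\beta)+\max(\gamma-\beta,0)=1-\theta.
\]
When $l=m=n$, the right side of \eqref{eq:basic} is $K_G^2n^{1-\max(\alpha,\beta,\gamma)}$, and that of \eqref{eq:ZFL} is $K_Gn^{1-\alpha+\beta-\gamma}$. Together they give the upper bound.

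\smallskip\noindent\textsc{Case II: $p,q,r>2$.} Three identity matrices have trace $d$ and product of norms $d^{1-\theta}$. For the upper bound, rotate so that $p$ is the smallest exponent. By Lemma~\ref{lem:simple}(ii) and \eqref{eq:basic},
\[
\|\mu_{n,n,n}\|_{p,q,r}\le n^\alpha\|\mu_{n,n,n}\|_{2,q,r}\le K_G^2n^{1+\alpha-\max(\beta,\gamma)}=K_G^2n^\theta.
\]

\smallskip
It remains to compare $\theta$ with $\Delta$, which is also invariant under rotation and transposition. In Case~II, $\theta\ge1/2$. In Case~I, either $\theta\ge1/2$ or
\[
\theta=1-\alpha+\beta-\gamma=(1-a)+|b-1/2|+c\ge\Delta.
\]
On the other hand, Grothendieck's inequality and Lemma~\ref{lem:simple} give $\|\mu_{n,n,n}\|_{p,q,r}\le K_Gn^\Delta$ for all $n$, so $\theta\le\Delta$. Since $\Delta\le3$, we have $\Delta/6\le\theta\le\Delta$, and the last assertion follows.
\end{proof}

\section{Conclusion}

The Grothendieck--H\"older inequality now has matching upper and lower bounds in all dimensions when the exponents straddle $2$, and for all exponents when the two smallest dimensions are equal. We have not determined the order for three distinct exponents in $(2,\infty)$ when the smallest exponent carries the strictly smallest dimension, nor in the transposed situation. There Theorem~\ref{thm:large} gives only a lower bound, which we do not claim to be sharp.

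\begin{thebibliography}{99}

\bibitem{BDGJN} G.~Bennett, L.~E. Dor, V.~Goodman, W.~B. Johnson, and C.~M. Newman. On uncomplemented subspaces of $L_p$, $1<p<2$. \emph{Israel J. Math.}, 26:178--187, 1977.

\bibitem{BDPR} J.~Bonet, A.~Defant, A.~Peris, and M.~S. Ramanujan. Coincidence of topologies on tensor products of K\"othe echelon spaces. \emph{Studia Math.}, 111:263--281, 1994.

\bibitem{Che} S.~Chevet. S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\widehat\otimes_\varepsilon F$. Application aux produits d'espaces de Wiener abstraits. \emph{S\'eminaire sur la G\'eom\'etrie des Espaces de Banach}, Exp.~19, \'Ecole Polytechnique, 1977--1978.

\bibitem{DJ} A.~Defant and M.~Junge. Best constants and asymptotics of Marcinkiewicz--Zygmund inequalities. \emph{Studia Math.}, 125:271--287, 1997.

\bibitem{FKS} J.~Friedman, J.~Kahn, and E.~Szemer\'edi. On the second eigenvalue of random regular graphs. In \emph{Proc. 21st ACM Symposium on Theory of Computing}, pages 587--598, 1989.

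\bibitem{GPP} E.~D. Gluskin, A.~Pietsch, and J.~Puhl. A generalization of Khintchine's inequality and its application in the theory of operator ideals. \emph{Studia Math.}, 67:149--155, 1980.

\bibitem{Gro} A.~Grothendieck. R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques. \emph{Bol. Soc. Mat. S\~ao Paulo}, 8:1--79, 1953.

\bibitem{HJM} S.~Heilman, C.~Jones, and G.~Malavolta. Primal/dual method for the Grothendieck constant. arXiv:2610.10477, 2026.

\bibitem{Kri} J.-L. Krivine. Th\'eor\`emes de factorisation dans les espaces r\'eticul\'es. \emph{S\'eminaire Maurey--Schwartz}, Exp.~22--23, \'Ecole Polytechnique, 1973--1974.

\bibitem{Lewis} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63:207--212, 1978.

\bibitem{LT} J.~Lindenstrauss and L.~Tzafriri. \emph{Classical Banach Spaces II}. Springer, Berlin, 1979.

\bibitem{NPS} D.~N\'u\~nez-Alarc\'on, D.~Pellegrino, and J.~Santos. The phase diagram of injective-to-projective tensor distortion. arXiv:2609.04469, 2026.

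\bibitem{Ros} H.~P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.}, 8:273--303, 1970.

\bibitem{Saha} R.~Saha, A.~Li, A.~Xue, S.~Chaudhuri, A.~Klivans, P.~K. Kothari, and R.~Meka. New lower and upper bounds for the Grothendieck constant. arXiv:2608.11158, 2026.

\bibitem{SS} J.~Santos and D.~Serrano-Rodr\'iguez. Effective dimensions in Grothendieck--H\"older inequalities. arXiv:2610.04398, 2026.

\bibitem{Seg} Y.~Seginer. The expected norm of random matrices. \emph{Combin. Probab. Comput.}, 9:149--166, 2000.

\bibitem{ZFL} J.~Zhang, S.~Friedland, and L.-H. Lim. Grothendieck constant is norm of Strassen matrix multiplication tensor. arXiv:1711.04427, 2017.

\end{thebibliography}
\end{document}
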